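# Polynomial Complexity of a Variable-Metric Direct Search on Quasiconvex Functions without Plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct search enlarges its step size after a success and reduces it after a failure. Its complexity theory usually assumes a smooth objective and polling directions that are good often enough. We show that both assumptions can be dropped on quasiconvex problems for a nonmonotone direct search that learns a metric from its successful steps. The method is Gaussian adaptation with a comparison-based rule for the reference value and small, dimension-dependent learning rates.

We assume that the objective is lower semicontinuous and quasiconvex on $\mathbb R^n$, that its level sets have measure zero, and that the initial sublevel set is bounded and has positive volume. The volume of the current sublevel set then tends to zero linearly, almost surely, at a rate independent of the objective. Apart from an explicit initialization term, reducing this volume by the factor $\varepsilon^n$ takes $O(n^{12}\log^8 n\,\log(n/\varepsilon))$ evaluations in expectation. For convex objectives, this also bounds the cost of relative accuracy $\varepsilon$. The proof rests on a quantitative version of the Gaussian B-theorem for convex bodies that need not be symmetric.

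**Keywords:** Derivative-free optimization, Direct search, Gaussian adaptation, Quasiconvex function, Complexity

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is quasiconvex and accessible only through comparisons of its values. The function may be nonsmooth or discontinuous, and the value $+\infty$ can encode hidden convex constraints.

Direct search multiplies its step size by $\gamma\ge1$ after a successful poll and by $\theta\in(0,1)$ otherwise. For smooth objectives, Huang and Zhang [15] reduce its convergence under complete polling, and that of a trust-region method, to the divergence of

$$\sum_{k=0}^\infty\prod_{\ell=0}^{k-1}\gamma^{y_\ell}\theta^{1-y_\ell}, \tag{1.2}$$

where $y_\ell$ indicates a good direction set or model. Divergence follows if good iterations have conditional probability at least $p_0=\log\theta/\log(\theta/\gamma)$, as assumed in [14]. Below this threshold, direct search can fail [16].

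This theory takes the quality of the directions as given. On nonsmooth problems, however, the descent directions may fill an arbitrarily thin cone. Huang and Zhang ask whether the criticality step of a trust-region method enforces their series condition by itself. We ask the corresponding question for direct search. Can a method produce good directions from its own successes and failures, and do so at a speed that is independent of the problem?

We prove that it can. The method polls one Gaussian direction per iteration and compares the trial value with a slowly decreasing reference value. After a success, it takes a damped step and makes a rank-one update of the covariance. Apart from the rule for the reference value, this is the Gaussian adaptation of Kjellström and Taxén [17, 20].

Our main result, Theorem 3.3, concerns lower semicontinuous quasiconvex functions without plateaus whose initial sublevel set is a convex body. For the parameters in (3.1), it gives an almost sure linear rate and an expected complexity polynomial in $n$ and $\log(1/\varepsilon)$. No smoothness constant or condition number enters the rate, and the conditioning of the covariance is not restricted. As in [15], we first bound the progress of each realization by a series, although a different one from (1.2). We then show that the algorithm makes the partial sums grow linearly.

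The linear rates in [11] for direct search require smoothness and strong convexity and depend on the conditioning. For nonsmooth, possibly nonconvex problems, the guarantees in [3] are asymptotic, and the polling budget in [22] is exponential in $n$. Among covariance-adapting methods, the analysis in [1] imposes a bound on the condition number of the covariance, while [12, 13] treat ellipsoidal level sets. We know of no earlier bound of the form $\mathrm{poly}(n)\log(1/\varepsilon)$ on general quasiconvex functions for a method of either type.

Other methods have much better exponents: random walks need about $n^5$ evaluations for quasiconvex functions [5], and cutting planes about $n^2$ for convex ones [18]. Our contribution is that the success rule with a rank-one update already achieves polynomial complexity. The learning rates we require are far smaller than those used in practice.

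Section 2 develops the geometry of the success probability. Section 3 analyzes the algorithm and shows that neither the metric update nor the exclusion of plateaus can be dropped. Section 4 discusses open questions, and Section 5 concludes.

## 2 The success probability on a convex body

Throughout, $n\ge2$ and $\sigma\in(0,1/24]$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line. A convex body is a compact convex set with nonempty interior.

### 2.1 Basic definitions and existing results

Let $G$ be the standard Gaussian measure. Given a convex body $K$, a point $x$, and an invertible matrix $A$, let

$$p=p(K;x,A)=G\big(A^{-1}(K-x)\big),$$

and let $\mu$ be $G$ conditioned on $A^{-1}(K-x)$. For $u\sim\mu$, define

$$b=\mathbb E u,\qquad S=\mathbb E uu^{\mathsf T},\qquad \Sigma=S-bb^{\mathsf T},\qquad J=n-\operatorname{tr}S,$$

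$$S^\circ=S-\frac{\operatorname{tr}S}{n}I,\qquad r^2=n\|b\|^2+\tfrac12\|S^\circ\|_F^2 .$$

We use the following known facts.

**(F1)** The measure $\mu$ is the image of $G$ under a 1-Lipschitz map [7]. This map is bounded, and the Gaussian Poincaré inequality is strict for nonaffine functions. Hence $\Sigma\prec I$.

**(F2)** The one-dimensional marginals of $\mu$ are log-concave. A log-concave random variable $Y$ satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$ [19], and $\operatorname{Var}Y\le(\mathbb EY)^2$ if $Y\ge0$ [4]. The marginal densities are at most $1/(p\sqrt{2\pi})$, so $\Sigma\succeq(p^2/2)I$.

**(F3)** A convex body of Gaussian measure $p$ has Gaussian perimeter at least $\sqrt{2/\pi}\min\{p,1-p\}$, by the isoperimetric inequality [6].

**(F4)** A polynomial $\phi$ of degree at most two with $\int\phi^2dG\le2$ satisfies $\int e^{|\phi|/C}dG\le2$ [6]. By Jensen's inequality, the first two moments of $G$ conditioned on any Borel set $E$ of positive measure therefore satisfy
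$$\|b_E\|+\|S_E-I\|_F\le C\log(2/G(E)).$$

**(F5)** Consider a probability measure proportional to $e^{-W}dG$ with $W$ smooth and convex, and let $\mathcal A\psi=\Delta\psi-(u+\nabla W)^{\mathsf T}\nabla\psi$. The functions $\mathcal A\psi$ with $\psi\in C_c^\infty$ are dense among the square-integrable functions of mean zero. Moreover, $\mathbb E(\mathcal A\psi)^2\ge\mathbb E\|\nabla^2\psi\|_F^2+\mathbb E\|\nabla\psi\|^2$ [8].

The first lemma adapts the inradius and isoperimetry argument of De, Nadimpalli, and Servedio [10] to nonsymmetric sets.

**Lemma 2.1.** *We have $J+\|b\|^2\ge(1-p)/2$.*

**Proof.** We may take $x=0$ and $A=I$. Put $D=J+\|b\|^2=\operatorname{tr}(I-\Sigma)$. The claim is clear if $D>1/2$, so suppose $D\le1/2$. Then $\Sigma\succeq I/2$ by (F1).

Let $\nu$ be an outer unit normal at $z\in\partial K$. Applying (F2) to $(z-u)^{\mathsf T}\nu\ge0$ gives $(z-b)^{\mathsf T}\nu\ge1/\sqrt2$. With $\varphi$ the Gaussian density, the divergence theorem and (F3) yield

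$$pD=\int_{\partial K}(z-b)^{\mathsf T}\nu\,\varphi(z)\,dz\ \ge\ \frac{p(1-p)}{\sqrt\pi}.\qquad\square$$

### 2.2 Concavity and an error bound

The next lemma sharpens the second-order Poincaré inequality of Cordero-Erausquelin, Fradelizi, and Maurey [8] by their $L^2$ method. Improving the spectral gap through the covariance is in the spirit of [9].

**Lemma 2.2.** *Suppose $\Sigma\preceq(1-m)I$ with $m\in[0,1]$. Let $\phi(u)=h^{\mathsf T}u+\frac12u^{\mathsf T}Mu$ with $M$ symmetric. Then*

$$\operatorname{Var}_\mu\phi\le\Big(1-\frac{m^2}{9}\Big)\|h+Mb\|^2+\frac12\Big(1-\frac m{12}\Big)\operatorname{tr}(M\Sigma M).$$

**Proof.** It suffices to treat the measures in (F5). Indeed, let $W_j$ be $j$ times the distance to $A^{-1}(K-x)$, mollified at scale $j^{-2}$. All moments of the resulting measures converge to those of $\mu$, so the inequality with $m=1-\|\Sigma\|$ passes to the limit.

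For $\psi\in C_c^\infty$, write $\ell=\mathbb E(\mathcal A\psi)^2$, $a=\mathbb E\nabla\psi$, and $w=\mathbb E\|\nabla\psi-a\|^2$. For any smooth $g$ with $g,\nabla g\in L^2$, density and integration by parts give

$$\operatorname{Var}g=\sup_\psi\big\{2\,\mathbb E\nabla g^{\mathsf T}\nabla\psi-\ell\big\}. \tag{2.1}$$

Suppose $\ell\ge\Lambda(\|a\|^2+w)$ for all $\psi$. Then (2.1) gives $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2/\Lambda$. Applying this to the partial derivatives of $\psi$ and using (F5), we obtain

$$\ell\ge\|a\|^2+(1+\Lambda)w. \tag{2.2}$$

By (F5), we may take $\Lambda=1$. Also, $a=-\mathbb E[(u-b)\mathcal A\psi]$, so the Cauchy–Schwarz inequality gives $\|a\|^2\le(1-m)\ell$. Adding this to (2.2) shows that $2(\|a\|^2+w)\le(2-m)\ell$. Hence (2.2) holds with $\Lambda=1+m/2$.

Average this version of (2.2) and the inequality $\ell\ge(1+m)\|a\|^2$ with weights $1-m/8$ and $m/8$. The result is

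$$\ell\ge(1+m^2/8)\|a\|^2+(2+3m/16)\,w .$$

Substituting into (2.1) and maximizing over $a$ and $w$ gives

$$\operatorname{Var}\phi\le\frac{\|\mathbb E\nabla\phi\|^2}{1+m^2/8}+\frac{\mathbb E\|\nabla\phi-\mathbb E\nabla\phi\|^2}{2+3m/16}.$$

Since $\nabla\phi=h+Mu$, the claim follows. $\square$

For $\lambda\in(0,1)$, define

$$U_\lambda(K;x,A)=\log p+\lambda\log|\det A|,\qquad \Phi_\lambda(K)=\sup_{x,A}U_\lambda(K;x,A),$$

$$e_\lambda(K;x,A)=\frac{\|b\|^2}{\lambda^2}+\frac{\|S-(1-\lambda)I\|_F^2}{2\lambda}.$$

The equation $e_\lambda=0$ is the first-order condition that motivates Gaussian adaptation [17, 20]. On a convex body, this condition turns out to be sufficient for global optimality, in a stable way.

**Theorem 2.1.** *Let $K$ be a convex body.*

*(a) For invertible $A$ and symmetric $M\ne0$, the function $s\mapsto\max_x\log p(K;x,Ae^{sM/2})$ is strictly concave. Consequently, $e_\lambda=0$ implies $U_\lambda=\Phi_\lambda(K)$.*

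*(b) There is a constant $C_0$ such that, if $\lambda\le1-\sigma^2/2$ and $C_0e_\lambda\le\lambda$, then*
$$\Phi_\lambda(K)\le U_\lambda+C_0e_\lambda.$$

**Proof.** Consider a curve with $\dot x=Ah$ and $\dot A=AM/2$, where $M$ is symmetric, and let $\phi$ be as in Lemma 2.2. For fixed $z\in K$, the vector $u=A^{-1}(z-x)$ satisfies $\dot u=-h-Mu/2$. The log-density of $N(x,AA^{\mathsf T})$ at $z$ has derivative $\phi(u)-\frac12\operatorname{tr}M$. Differentiating under the integral sign gives

$$\dot U_\lambda=h^{\mathsf T}b+\tfrac12\operatorname{tr}\big(M(S-(1-\lambda)I)\big), \tag{2.3}$$

$$\dot b=\operatorname{Cov}(u,\phi)-h-\tfrac12Mb,\qquad \dot S=\operatorname{Cov}(uu^{\mathsf T},\phi)-hb^{\mathsf T}-bh^{\mathsf T}-\tfrac12(MS+SM).$$

If $\Sigma\preceq(1-m)I$, then Lemma 2.2 yields

$$\begin{aligned}h^{\mathsf T}\dot b+\tfrac12\operatorname{tr}(M\dot S)&=\operatorname{Var}\phi-\|h\|^2-\tfrac32h^{\mathsf T}Mb-\tfrac12\operatorname{tr}(MSM)\\&\le-\frac{m^2}{9}\|h\|^2-\frac m{24}\operatorname{tr}(M\Sigma M)+\tfrac12\|h\|\|Mb\|+\tfrac12\|Mb\|^2 .\end{aligned} \tag{2.4}$$

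(a) In the coordinates defined by $A$, the function $x\mapsto\log p$ has gradient $b$ and Hessian $\Sigma-I\prec0$. It tends to $-\infty$ at infinity. Thus it has a unique maximizer, which is characterized by $b=0$ and depends smoothly on $A$.

Follow this maximizer along $Ae^{sM/2}$. Since $b=\dot b=0$, formulas (2.3) and (2.4) give $\ddot U_\lambda=\frac12\operatorname{tr}(M\dot S)<0$. The log-determinant is affine in $s$, so the concavity claim follows.

If $e_\lambda=0$ at $s=0$, then $\dot U_\lambda(0)=0$ for every $M$. The value of $U_\lambda$ depends on $A$ only through $AA^{\mathsf T}$, and every positive definite matrix has the form $Ae^MA^{\mathsf T}$. Hence the initial pair is a global maximizer.

(b) Follow the flow defined by $h=b/\lambda$ and $M=S-(1-\lambda)I$. Then $\dot U_\lambda=\lambda e_\lambda$, and the left-hand side of (2.4) equals $\lambda\dot e_\lambda/2$.

Suppose $e_\lambda\le\zeta^2\lambda$ for a small constant $\zeta$. Then $\|b\|\le\zeta\lambda^{3/2}$ and $\|M\|_F\le\sqrt2\zeta\lambda$, so $(\sigma^2/4)I\preceq\Sigma\preceq(1-\lambda/2)I$. By (2.4),

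$$\frac\lambda2\dot e_\lambda\le-\frac{\lambda^2}{36}\|h\|^2-\frac{\sigma^2\lambda}{192}\|M\|_F^2+\frac{\zeta\lambda^{3/2}}2\|h\|\|M\|_F+\frac{\zeta^2\lambda^3}2\|M\|_F^2 .$$

Because $\lambda^2e_\lambda=\lambda^2\|h\|^2+\lambda\|M\|_F^2/2$, a sufficiently small $\zeta$ gives $\dot e_\lambda\le-c\lambda e_\lambda$.

The condition $e_\lambda\le\zeta^2\lambda$ therefore persists, and $h$ and $M$ decay exponentially. Hence the flow exists for all time, and $x$, $A$, and $A^{-1}$ converge. The limit satisfies $e_\lambda=0$ and is a global maximizer by (a). The total increase of $U_\lambda$ is $\int_0^\infty\lambda e_\lambda\,ds\le e_\lambda(0)/c$. Take $C_0=\max\{\zeta^{-2},c^{-1}\}$. $\square$

### 2.3 A potential that decreases under cuts

The measure $\mu$ is not uniform, so removing a fixed fraction of its mass gives no direct bound on the volume removed. We measure progress instead by

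$$\Psi(K)=\int_{\sigma/(2n)}^1\frac{\Phi_\lambda(K)}{n\lambda^2}\,d\lambda .$$

**Lemma 2.3.** *For convex bodies $K'\subset K$,*

$$0\le\Psi(K)-\Psi(K')\le C\log n\,\Big(\log n+\frac1n\log\frac{\operatorname{vol}K}{\operatorname{vol}K'}\Big).$$

**Proof.** Each $\Phi_\lambda$ is monotone under inclusion. Since
$$p\le\min\{1,\operatorname{vol}K/|\det A|\}\le(\operatorname{vol}K/|\det A|)^\lambda,$$
we have $\Phi_\lambda(K)\le\lambda\log\operatorname{vol}K$.

By John's theorem, $K'$ contains an ellipsoid $\{x+Au:\|u\|^2\le2n\}$ with $\operatorname{vol}K'\le(2n)^{3n/2}|\det A|$. For this pair, Markov's inequality gives $p(K';x,A)\ge1/2$. Thus
$$\Phi_\lambda(K')\ge\lambda\log\operatorname{vol}K'-\tfrac32\lambda n\log(2n)-\log2.$$
Integration over $\lambda$ finishes the proof. $\square$

**Definition 2.1.** Let $\xi=c_0/(n^3\log^2n)$, where $c_0\le\sigma^2/100$ is the constant chosen in Theorem 2.2. The triple $(K,x,A)$ is *balanced* if

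$$p\ge\sigma,\qquad J\ge\sigma,\qquad r^2\le\xi J .$$

**Theorem 2.2.** *The constant $c_0>0$ can be chosen so that the following holds. If $(K,x,A)$ is balanced and $K'\subset K$ is a convex body with $p(K';x,A)\le3p/4$, then*

$$\Psi(K)-\Psi(K')\ge\frac{cJ}{n^3\log^3n}.$$

**Proof.** Put $\bar\lambda=J/n$. By (F2), $\sigma/n\le\bar\lambda\le1-\sigma^2/2$. For a small constant $\zeta$, set

$$c_0=\zeta^2,\qquad\delta=\frac{\zeta\bar\lambda^2}{\log^2n},\qquad\omega=\sqrt{\zeta\delta\bar\lambda/n}.$$

We may assume that $\delta\le\bar\lambda/4$ and $\omega\le\bar\lambda/2$.

The Gaussian measure of $(1-s)K'+sK$ is continuous in $s$. Hence there is a convex body $K''$ between $K'$ and $K$ with $p(K'';x,A)=(1-\delta)p$. Let $E=A^{-1}((K\setminus K'')-x)$. The moments associated with $K''$ satisfy

$$b''-b=\frac{\delta}{1-\delta}(b-b_E),\qquad S''-S=\frac\delta{1-\delta}(S-S_E).$$

Thus (F4) gives $\|b''-b\|+\|S''-S\|_F\le C\delta\log(1/\delta)$.

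Let $\lambda\in[\bar\lambda-\omega,\bar\lambda]$. Then $S-(1-\lambda)I=S^\circ+(\lambda-\bar\lambda)I$. Balancedness gives $\|b\|^2/\bar\lambda^2+\|S^\circ\|_F^2/\bar\lambda\le Cn\xi$. Therefore

$$e_\lambda(K'';x,A)\le C\Big(n\xi+\frac{\delta^2\log^2(1/\delta)}{\bar\lambda^2}+\frac{n\omega^2}{\bar\lambda}\Big)\le C\zeta\log^2(1/\zeta)\,\delta .$$

The last step uses $n\xi\le\zeta\delta/\sigma^2$ and $\log(1/\delta)\le C\log(1/\zeta)\log n$.

Fix $\zeta$ so small that $C_0e_\lambda(K'';x,A)\le\delta/2$. Since $\delta/2\le\lambda$, Theorem 2.1(b) gives

$$\Phi_\lambda(K')\le\Phi_\lambda(K'')\le U_\lambda(K;x,A)+\log(1-\delta)+\frac\delta2\le\Phi_\lambda(K)-\frac\delta2 .$$

Integrating over this interval, and using monotonicity for the other values of $\lambda$, we obtain

$$\Psi(K)-\Psi(K')\ge\frac{\delta\omega}{2n\bar\lambda^2}=\frac{\zeta^2J^{3/2}}{2n^3\log^3n}.$$

The claim follows because $J\ge\sigma$. $\square$

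## 3 Direct search with an adaptive metric

**Algorithm 3.1** Gaussian adaptation with a comparison-based reference value

Choose $x_0\in\mathbb R^n$, a finite $t_0\ge f(x_0)$, a step size $\alpha_0>0$, and a matrix $Q_0$ with $\det Q_0=1$. Repeat the following for $k=0,1,2,\dots$, with all random draws independent.

1. With probability $\tau$, draw three points $q_1,q_2,q_3$ from $N(x_k,\alpha_k^2Q_kQ_k^{\mathsf T})$ and set
$$t_{k+1}=\min\big\{t_k,\ \max\{f(x_k),f(q_1),f(q_2),f(q_3)\}\big\}.$$
Otherwise, set $t_{k+1}=t_k$.
2. Draw $u_k\sim G$ and put $d_k=Q_ku_k$. The poll succeeds if $f(x_k+\alpha_kd_k)\le t_{k+1}$.
3. After a failure, keep $x_k$ and $Q_k$ and set $\alpha_{k+1}=\theta\alpha_k$. After a success, set
$$x_{k+1}=x_k+\beta\alpha_kd_k,\qquad\alpha_{k+1}=\gamma\alpha_k,\qquad Q_{k+1}=Q_k\frac{(I+\kappa u_ku_k^{\mathsf T})^{1/2}}{(1+\kappa\|u_k\|^2)^{1/(2n)}}.$$

The last update adds $\kappa d_kd_k^{\mathsf T}$ to $Q_kQ_k^{\mathsf T}$ and rescales the determinant to one. An iteration needs at most five evaluations and $O(n^2)$ arithmetic operations.

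### 3.1 Assumptions and parameters

Write $\mathcal L(t)=\{x:f(x)\le t\}$.

**Assumption 3.1.** *The function $f$ is lower semicontinuous and quasiconvex. The set $\mathcal L(t_0)$ is bounded and has positive volume.*

**Assumption 3.2** (No plateaus)**.** *For each $t\le t_0$, the set $\{x:f(x)=t\}$ has measure zero.*

Fix a target success probability $p_0\in(0,1)$ and put $\sigma=\min\{p_0,1-p_0\}/12$. With $\xi$ from Definition 2.1 and a sufficiently small constant $c_1$, we use

$$\kappa=\frac{c_1\xi}{n^3},\quad\beta=n\kappa,\quad\eta=\frac{\kappa\xi}{12},\quad\tau=\sigma\eta,\quad\gamma=e^{(1-p_0)\eta},\quad\theta=e^{-p_0\eta}. \tag{3.1}$$

These values depend only on $n$ and $p_0$. They satisfy $p_0=\log\theta/\log(\theta/\gamma)$, and $\tau$ has order $n^{-9}\log^{-4}n$. Both assumptions and (3.1) are in force unless stated otherwise.

A state is a tuple $s=(x,\alpha,Q,t)$. We attach to it the quantities of Section 2 for the triple $(\mathcal L(t),x,\alpha Q)$. Let $s_k$ and $\tilde s_k$ be the states before and after Step 1 of iteration $k$.

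Quasiconvexity and induction give $f(x)\le t$ in every state. Lemma 3.3 below shows that $p$ remains positive almost surely, so each $\mathcal L(t_k)$ is a convex body. Define

$$\varrho_k=\Big(\frac{\operatorname{vol}\mathcal L(t_k)}{\operatorname{vol}\mathcal L(t_0)}\Big)^{1/n},\qquad \bar\alpha=(\operatorname{vol}\mathcal L(t_0))^{1/n},\qquad V(s)=\frac1p+\log\frac{\bar\alpha}{\alpha}.$$

We have $V\ge0$, because $p\le(\bar\alpha/\alpha)^n$.

**Remark 3.1.** The initialization enters our bounds only through $V_0=V(s_0)$. Suppose that $Q_0=I$ and that $\mathcal L(t_0)$ contains the ball of radius $\sqrt{2n}\,\alpha_0$ about $x_0$. Then $V_0\le2+\log(\bar\alpha/\alpha_0)$, so an overly small initial step size has only a logarithmic cost.

### 3.2 A series that controls the progress

Set $z_k=1$ if $s_k$ is balanced and $p(\tilde s_k)\le3p(s_k)/4$, and set $z_k=0$ otherwise. Consider the partial sums

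$$H_k=\sum_{\ell=0}^{k-1}z_\ell J(s_\ell).$$

**Theorem 3.1.** *For every realization in which $p$ remains positive, and every $k$,*

$$\varrho_k\le n\exp\Big(-\frac{cH_k}{n^3\log^4n}\Big).$$

**Proof.** The sets $\mathcal L(t_k)$ are nested. Summing Theorem 2.2 over the iterations with $z_\ell=1$ and applying Lemma 2.3 gives

$$\frac{cH_k}{n^3\log^3n}\le\Psi(\mathcal L(t_0))-\Psi(\mathcal L(t_k))\le C\log n\,\log\frac n{\varrho_k}.\qquad\square$$

### 3.3 Growth of the series

We first analyze Steps 2 and 3 from a given state. A subscript $+$ marks the resulting quantities.

**Lemma 3.1.** *For $j\in\{1,2\}$, we have $\mathbb E[p_+^{-j}]-p^{-j}\le jp^{1-j}\Gamma$, where*

$$\Gamma=\eta J-\frac\kappa2r^2-6\eta J\,\mathbb 1(p<\sigma)+\sigma\eta .$$

*Moreover, $\operatorname{Var}(1/p_+)\le C/p$.*

**Proof.** The support of $\mu$ is convex and contains the origin. Conditioning on the direction of $u$ shows that $\|u\|$ is stochastically smaller under $\mu$ than under $G$. Hence

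$$0\le J\le n,\qquad\|b\|^2\le n,\qquad\mathbb E_\mu\|u\|^4\le3n^2,\qquad\mathbb E_\mu e^{\|u\|^2/(4n)}\le C. \tag{3.2}$$

The ratio $p_+/p$ is the $\mu$-average of the ratio of the new Gaussian density to the old one. We bound it by Jensen's inequality, as in [2].

*Success.* In this case $u=u_k$ has law $\mu$. Put $\chi=1+\kappa\|u\|^2$ and $R=\chi^{-1/(2n)}(I+\kappa uu^{\mathsf T})^{1/2}$. For an independent $v\sim\mu$,

$$\log\frac p{p_+}\le n\log\gamma+\frac12\mathbb E_v\big[\gamma^{-2}\|R^{-1}(v-\beta u)\|^2-\|v\|^2\big].$$

We have $R^{-2}=\chi^{1/n}(I-\kappa uu^{\mathsf T}/\chi)$ and $1\le\chi^{1/n}\le1+\kappa\|u\|^2/n$. Consequently, $\|R^{-1}(v-\beta u)\|^2\le\|v\|^2+g(u,v)$, where

$$g(u,v)=\frac\kappa n\|u\|^2\|v\|^2-\frac\kappa\chi(u^{\mathsf T}v)^2-2\beta\chi^{1/n-1}u^{\mathsf T}v+\beta^2\|u\|^2 .$$

Since $0\le\log\gamma\le\eta$, it follows that $p/p_+\le e^Z$ with

$$Z=\eta J+\eta^2n+\frac1{2\gamma^2}\mathbb E_vg(u,v).$$

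Both $1/\chi$ and $\chi^{1/n-1}$ are within $\kappa\|u\|^2$ of one. Using (3.2) and $\beta=n\kappa$, we get

$$\mathbb E g\le\frac\kappa n(\operatorname{tr}S)^2-\kappa\operatorname{tr}S^2-2\beta\|b\|^2+C\kappa^2n^3=-2\kappa r^2+C\kappa^2n^3 .$$

Thus $\mathbb EZ\le\eta J-\frac34\kappa r^2+C\kappa^2n^3$.

By (F1), $u^{\mathsf T}Su\le(1+\|b\|^2)\|u\|^2$. Together with $\mathbb E_v u^{\mathsf T}v=u^{\mathsf T}b$, this gives

$$|Z|\le C\kappa n(1+\sqrt n\|b\|)\,(1+\|u\|^2/n).$$

The coefficient of $1+\|u\|^2/n$ is at most $C\kappa n^2$, which is below $1/16$ for small $c_1$. The inequality $e^a\le1+a+a^2e^{|a|}$ and (3.2) now yield

$$\mathbb Ee^{jZ}-1\le j\,\mathbb EZ+C\kappa^2n^2(1+r^2)\le j\Big(\eta J-\frac\kappa2r^2+C\kappa^2n^3\Big).$$

Successes contribute at most $p^{1-j}$ times this quantity to $\mathbb E[p_+^{-j}]-p^{-j}$.

*Failure.* Here $p_+\ge p$, because $x\in\mathcal L(t)$. Jensen's inequality gives
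$$\log\frac p{p_+}\le n\log\theta+\tfrac12(\theta^{-2}-1)\operatorname{tr}S\le-p_0\eta J+2\eta^2n.$$
Hence

$$(p/p_+)^j-1\le\min\{0,\ -jp_0\eta J+C\eta^2n^2\}.$$

Failures contribute $p^{1-j}(1-p)/p$ times the left-hand side. We discard this contribution if $p\ge\sigma$, and use $(1-p)/p\ge6/p_0$ otherwise.

Adding the two cases proves the first claim, since $\eta^2n^2\le\kappa^2n^3=12c_1\eta$ and $c_1$ is small.

For the variance, note that $1/p_+$ takes one fixed value in $[0,1/p]$ after a failure and lies in $[0,e^Z/p]$ after a success. Its variance is therefore at most $p\,\mathbb E(1+e^{2Z})/p^2\le C/p$. $\square$

Let $B(s)=J$ if $s$ is balanced, and let $B(s)=0$ otherwise. The next lemma shows that $V$ decreases in expectation at every unbalanced state.

**Lemma 3.2.** *We have $\mathbb EV_+-V\le-8\tau+3\eta B$ and $\mathbb E[p_+^{-2}]-p^{-2}\le C-2\eta/p$.*

**Proof.** The expected change of $\log(\bar\alpha/\alpha)$ is $\eta(p_0-p)$. By Lemma 2.1, $p_0-p\le2J+2\|b\|^2-12\sigma$. Since $2\eta\|b\|^2\le\kappa r^2/4$, Lemma 3.1 gives

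$$\mathbb EV_+-V\le-11\tau+3\eta J-\frac\kappa4r^2-6\eta J\,\mathbb 1(p<\sigma).$$

If $p<\sigma$ or $r^2>\xi J$, one of the last two terms absorbs $3\eta J$. If $J<\sigma$, then $3\eta J\le3\tau$. This proves the first inequality.

If $p<\sigma$, Lemma 2.1 gives $\Gamma\le-5\eta(J+\|b\|^2)+\sigma\eta\le-\eta$. Otherwise, $\Gamma\le1$ and $1/p\le1/\sigma$. The second inequality follows from Lemma 3.1 with $j=2$. $\square$

We next turn to Step 1.

**Lemma 3.3.** *Condition on the history up to $s_k$, and write $p=p(s_k)$ and $\tilde p=p(\tilde s_k)$. Then $0<\tilde p\le p$ almost surely, and*

$$\mathbb E[\tilde p^{-1}]-p^{-1}\le\tfrac32\tau,\qquad\mathbb E[\tilde p^{-2}]-p^{-2}\le3\tau .$$

*If $s_k$ is balanced, then $\mathbb P(z_k=1)\ge\tau(3\sigma/4)^3$.*

**Proof.** Let $F$ be the distribution function of $f(q_1)$, and let $Y=\max_iF(f(q_i))$. Then $\mathbb P(Y\le a)\le a^3$ for $a\in[0,1]$, so $\mathbb EY^{-1}\le3/2$ and $\mathbb EY^{-2}\le3$. When the three points are drawn, $p\ge\tilde p\ge\min\{p,Y\}$. The first assertions follow.

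Now let $s_k$ be balanced, so that $\|b\|\le\sqrt\xi\le\sigma/10$. The convex set $\{f<f(x_k)\}$ does not contain $x_k$. In the coordinates $u$, it therefore lies in a half-space $\{\nu^{\mathsf T}u\le0\}$ with $\|\nu\|=1$. By (F2),

$$\mu(\nu^{\mathsf T}u>0)\ge\frac1e-\frac{\|b\|}{p\sqrt{2\pi}}\ge\frac14 .$$

Assumption 3.2 then gives $F(f(x_k))\le3p/4$. It also makes $F$ continuous on $(-\infty,t_k]$. Hence $Y\le3p/4$ with probability $(3p/4)^3$, and in that event $\tilde p\le3p/4$. $\square$

**Theorem 3.2.** *There is a constant $C_1$ such that every bounded stopping time $T$ satisfies*
$$6\tau\,\mathbb ET\le V_0+C_1\mathbb EH_T.$$
*Moreover, $\liminf_k H_k/k\ge6\tau/C_1$ almost surely.*

**Proof.** Let $C_1=3\sigma^{-1}(3\sigma/4)^{-3}$ and define

$$\begin{aligned}D_k'&=V(\tilde s_k)-V(s_k)+3\eta B(\tilde s_k)-C_1z_kJ(s_k)-2\tau,\\ D_k''&=V(s_{k+1})-V(\tilde s_k)-3\eta B(\tilde s_k)+8\tau .\end{aligned}$$

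Given the history up to $s_k$, we have $\mathbb EB(\tilde s_k)\le B(s_k)+\tau n$. Since $3\eta n\le1/2$, Lemma 3.3 shows that $D_k'$ has nonpositive conditional mean. Given the history up to $\tilde s_k$, so does $D_k''$, by Lemma 3.2. Furthermore,

$$\sum_{\ell<k}(D_\ell'+D_\ell'')=V(s_k)-V_0+6\tau k-C_1H_k. \tag{3.3}$$

Optional stopping and $V\ge0$ prove the first claim.

The conditional variances of $D_k'$ are uniformly bounded by Lemma 3.3, because $(\tilde p^{-1}-p^{-1})^2\le\tilde p^{-2}-p^{-2}$. Those of $D_k''$ are at most $C/p(\tilde s_k)$ by Lemma 3.1. Summing the estimates for $p^{-2}$ in Lemmas 3.2 and 3.3 gives

$$2\eta\sum_{\ell<k}\mathbb E\frac1{p(\tilde s_\ell)}\le p(s_0)^{-2}+Ck .$$

By partial summation, the expected conditional variances divided by $k^2$ are summable. The $L^2$ martingale convergence theorem and Kronecker's lemma show that the martingale part of (3.3) is $o(k)$ almost surely. Its predictable part is nonpositive. Dividing (3.3) by $k$ and using $V\ge0$ proves the second claim. $\square$

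Combining the two properties of the series gives our main result.

**Theorem 3.3.** *Run Algorithm 3.1 with the parameters (3.1) under Assumptions 3.1 and 3.2. There are constants $c,C>0$ depending only on $p_0$ such that, almost surely,*

$$\limsup_{k\to\infty}\frac{\log\varrho_k}k\le-\frac c{n^{12}\log^8n}.$$

*Moreover, for every $\varepsilon\in(0,1)$, the time $T_\varepsilon=\min\{k:\varrho_k\le\varepsilon\}$ satisfies*

$$\mathbb ET_\varepsilon\le Cn^{12}\log^8n\,\log\frac n\varepsilon+Cn^9\log^4n\;V_0 .$$

**Proof.** The rate follows from Theorems 3.1 and 3.2. For $k<T_\varepsilon$, Theorem 3.1 gives $H_k\le Cn^3\log^4n\,\log(n/\varepsilon)$. One more iteration adds at most $n$. Apply Theorem 3.2 to $\min\{T_\varepsilon,N\}$ and let $N\to\infty$. $\square$

**Corollary 3.1.** *Use the parameters (3.1), let Assumption 3.1 hold, and suppose $f^*=\min f<t_0$. Consider either of the following cases.*

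*(a) Assumption 3.2 holds and $f$ is $L$-Lipschitz on $\mathcal L(t_0)$. Put $\Delta_f=L\operatorname{diam}\mathcal L(t_0)$.*

*(b) The function $f$ is convex, with or without Assumption 3.2. Put $\Delta_f=t_0-f^*$.*

*Then both conclusions of Theorem 3.3 hold with $(f(x_k)-f^*)/\Delta_f$ in place of $\varrho_k$.*

**Proof.** Let $x^*$ be a minimizer. For $a\in(0,1]$, we have $f\le f^*+a\Delta_f$ on $x^*+a(\mathcal L(t_0)-x^*)$. If $a>\varrho_k$, this set has larger volume than $\mathcal L(t_k)$, so $t_k<f^*+a\Delta_f$. Hence $f(x_k)-f^*\le\varrho_k\Delta_f$, an inequality that is also clear when $\varrho_k=1$. This proves the claim whenever Assumption 3.2 holds.

For convex $f$ and $t>f^*$, the set $\{f=t\}$ lies in the boundary of $\mathcal L(t)$. Thus the only possible plateau is $\mathcal L(f^*)$. If it has positive volume, replace $f$ on it by $f^*-1+g$, where $g$ is its gauge about an interior point. The modified function satisfies both assumptions. The two runs coincide until the reference value is at most $f^*$, after which every iterate of the original run is optimal. The claim follows from the result for the modified run. $\square$

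### 3.4 Necessity of the metric update and of Assumption 3.2

**The metric update.** For $N\ge2$, let
$$f(x)=\max\{N|x^{(1)}|,|x^{(2)}|,\dots,|x^{(n)}|\},$$
with $t_0=1$ and $x_0=(0,1/2,0,\dots,0)$. Then $\varrho_k=t_k\ge|x_k^{(2)}|$.

Suppose that $Q_k=I$ for all $k$ and that $\alpha_k$ is chosen from the past by any rule. A success requires $|x_k^{(1)}+\alpha_ku_k^{(1)}|\le1/N$. This event has probability at most $1/(N\alpha_k)$ and is independent of $u_k^{(2)}$. The second coordinate therefore moves by at most $1/N$ per iteration in expectation, and $\mathbb ET_{1/4}\ge N/4$.

With the metric update and $\alpha_0=1/(N\sqrt{2n})$, Theorem 3.3 gives $\mathbb ET_{1/4}\le\mathrm{poly}(n)\log N$.

**Plateaus.** Let $f$ equal $0$ on one of the $2^n$ closed corner subcubes of $[0,1]^n$ with side $1/3$. Let it equal $1$ on the rest of the cube and $+\infty$ outside, and take $t_0=1$. Assumption 3.1 holds. If the corner is chosen uniformly at random, any algorithm needs at least $2^{n-1}$ evaluations on average to find the value $0$.

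## 4 Relation to existing results and open questions

For a symmetric body, the maximizing center in Theorem 2.1(a) is the center of symmetry. The concavity statement then reduces to the B-theorem of [8]. With a fixed center, that theorem fails for nonsymmetric sets [21]. Theorem 2.1 shows that optimizing the center restores it, and supplies an error bound with polynomial constants. This bound is what allows Theorem 2.2 to measure progress without using function values.

The probability $p_0$ plays a different role here than in [14, 15]. There, it is a lower bound assumed on the quality of the directions. Here, it is the success rate at which the step size has no drift, and any value in $(0,1)$ is allowed. Algorithm 3.1 is nonmonotone and takes damped steps, so it is not an instance of the direct search in [15]. We also do not settle the question in [15] about the criticality step.

We leave three further problems. The first is to reduce the exponent $12$, ideally with $\gamma$ and $\theta$ independent of $n$. The second is to decide whether the monotone version, with $\beta=1$ and reference value $f(x_k)$, has polynomial complexity. The third is to find an analogue of $\Psi$ for derivative-free methods with ellipsoidal trust regions.

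## 5 Conclusion

A nonmonotone direct search with a success-based step size, a rank-one metric update, and sufficiently small learning rates generates good directions without any assumption on their quality. On lower semicontinuous quasiconvex functions without plateaus, starting from a bounded sublevel set of positive volume, it shrinks that set at a linear rate independent of the objective. Its expected cost is polynomial in the dimension, the number of digits of accuracy, and the initialization term $V_0$.
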